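# An elementary proof of Bertsekas's conditions for an exact penalty

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Bertsekas's theorem on exact penalties for convex programs with finitely many inequality constraints and separable convex penalties. The theorem says that exactness forces the slopes of the penalties at zero to dominate some Lagrange multiplier, and that strict domination ensures exactness. The multiplier is constructed explicitly, one component at a time, from a single convexity inequality. No duality or separation theorem is used, and the standing assumptions of the original theorem are weakened to finiteness of the optimal value.

## 1. Introduction

A penalty method is exact when one minimization of the penalized objective solves the constrained problem. For convex programs, the basic result on exactness is Proposition 1 of Bertsekas [2]. Its sufficiency part follows quickly from the definition of a Lagrange multiplier. The difficulty lies in the necessity part, where one must produce a multiplier that obeys prescribed upper bounds. In [2] this multiplier comes from Fenchel's duality theorem, applied to the perturbation function of the program.

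The purpose of this paper is to obtain the multiplier directly. The proof uses only the definition of convexity and suprema and infima of sets of real numbers, and it yields both parts of the proposition in full. The later propositions of [2] concern a separate question, the recovery of a multiplier from a differentiable penalty, and are not treated here.

## 2. Problem formulation

Let $X$ be a convex subset of a real vector space, and let $f_0,f_1,\dots,f_m:X\to\mathbf R$ be convex. The constrained problem is

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_1(x)\le 0,\dots,f_m(x)\le 0. \tag{1}$$

Our only further assumption on it is the following.

**A.** Problem (1) is feasible and its optimal value $\bar f_0$ is finite.

In [2], $X$ is a closed convex subset of $\mathbf R^n$, the solution set is nonempty and compact, and a Lagrange multiplier is assumed to exist. Those hypotheses imply A.

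A *Lagrange multiplier* is a vector $\bar y=(\bar y_1,\dots,\bar y_m)\ge 0$ such that

$$f_0(x)+\sum_{i=1}^m \bar y_i f_i(x)\ge \bar f_0\qquad\text{for all }x\in X. \tag{2}$$

The left side is at most $f_0(x)$ at feasible points. Hence (2) says that its infimum over $X$ equals $\bar f_0$, which is the definition used in [2] and [8, §28].

Each constraint is assigned a penalty function $p_i:\mathbf R\to\mathbf R$ from the class considered in [2]:

**C.** $p_i$ is convex, vanishes on $(-\infty,0]$, and is positive on $(0,\infty)$.

The penalized problem is

$$\text{minimize } P(x)=f_0(x)+\sum_{i=1}^m p_i[f_i(x)]\quad\text{subject to }x\in X. \tag{3}$$

Note that $P=f_0$ at the feasible points of (1).

Convexity and $p_i(0)=0$ give

$$p_i(\lambda t)\le\lambda p_i(t)\qquad\text{for } t\ge0,\ 0<\lambda\le1. \tag{4}$$

It follows that $p_i$ is nondecreasing, so $p_i[f_i(\cdot)]$ is convex. It also follows that $p_i(t)/t$ is nondecreasing for $t>0$, so the right slope of $p_i$ at zero is

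$$c_i=\lim_{t\to0^+}\frac{p_i(t)}{t}=\inf_{t>0}\frac{p_i(t)}{t}. \tag{5}$$

The idea of the proof is to turn the inequality $P\ge\bar f_0$ into (2) by exchanging the terms $p_i[f_i]$ for terms $\bar y_if_i$, one after another. During each exchange all the other terms form a single convex function, so there is only one real number to find.

## 3. Conditions for exactness

The following is Proposition 1 of [2], under assumption A and with the first part stated in a slightly fuller form.

**Proposition 1.** *Assume* A *and* C.

(a) *If some point solves both* (1) *and* (3), *then problem* (1) *has a Lagrange multiplier $\bar y$ with*

$$\bar y_i\le c_i,\qquad i=1,\dots,m. \tag{6}$$

*More precisely, such a multiplier exists if and only if* (1) *and* (3) *have the same optimal value.*

(b) *If problem* (1) *has a Lagrange multiplier $\bar y$ with*

$$\bar y_i<c_i,\qquad i=1,\dots,m, \tag{7}$$

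*then* (1) *and* (3) *have the same set of optimal solutions.*

**Proof.** (a) A common solution $\tilde x$ has $P(\tilde x)=f_0(\tilde x)$, so it makes the optimal values equal. Assume therefore that they are equal, so that $P\ge\bar f_0$ on $X$.

Suppose that numbers $\bar y_j\in[0,c_j]$ have been chosen for $j<i$ in such a way that the convex function

$$F=f_0-\bar f_0+\sum_{j<i}\bar y_jf_j+\sum_{j>i}p_j[f_j]$$

satisfies

$$F+p_i[f_i]\ge0\quad\text{on }X. \tag{8}$$

For $i=1$ this is the inequality $P\ge\bar f_0$. It suffices to find $\bar y_i\in[0,c_i]$ with $F+\bar y_if_i\ge0$ on $X$, since this inequality is (8) for the next index when $i<m$, and is (2) when $i=m$. Define

$$\bar y_i=\sup\Bigl(\{0\}\cup\Bigl\{-\frac{F(x)}{f_i(x)}:\ x\in X,\ f_i(x)>0\Bigr\}\Bigr). \tag{9}$$

We claim that

$$\bar y_i\le\frac{F(z)+p_i(t)}{t-f_i(z)}\qquad\text{whenever } z\in X,\ t\ge0,\ t>f_i(z). \tag{10}$$

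The right side is nonnegative by (8), because $p_i$ is nondecreasing. Given $x\in X$ with $f_i(x)>0$, choose $\lambda\in(0,1)$ so that

$$(1-\lambda)f_i(x)=\lambda\,[t-f_i(z)]. \tag{11}$$

The point $w=(1-\lambda)x+\lambda z$ then has $f_i(w)\le\lambda t$. By (8), the convexity of $F$, and (4),

$$0\le F(w)+p_i(\lambda t)\le(1-\lambda)F(x)+\lambda\,[F(z)+p_i(t)].$$

Dividing by the positive number in (11) gives

$$0\le\frac{F(x)}{f_i(x)}+\frac{F(z)+p_i(t)}{t-f_i(z)},$$

which proves (10).

Now take $t>0$ and $z$ feasible for (1). Then $f_i(z)\le0$ and $F(z)\le f_0(z)-\bar f_0$, so (10) shows that $\bar y_i$ is finite and that

$$\bar y_i\,t\le f_0(z)-\bar f_0+p_i(t).$$

Taking the infimum over feasible $z$ gives $\bar y_i\,t\le p_i(t)$. Hence $\bar y_i\le c_i$.

Finally, $F(x)+\bar y_if_i(x)\ge0$ holds by (9) when $f_i(x)>0$, by (8) when $f_i(x)=0$, and by (10) with $z=x$, $t=0$ when $f_i(x)<0$. This completes the construction of $\bar y$.

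Conversely, let a Lagrange multiplier $\bar y$ satisfy (6). By (5) and $\bar y_i\ge 0$ we have $p_i(t)\ge\bar y_i\,t$ for every real $t$. Thus

$$P(x)\ge f_0(x)+\sum_{i=1}^m\bar y_if_i(x)\ge\bar f_0\qquad\text{for all }x\in X. \tag{12}$$

Since $P=f_0$ at feasible points, the optimal value of (3) is $\bar f_0$.

(b) By (a), both optimal values equal $\bar f_0$. By (5) and (7), $p_i(t)>\bar y_i\,t$ for $t>0$, so the first inequality in (12) is strict at every infeasible $x$. Therefore $P(x)=\bar f_0$ if and only if $x$ is feasible and $f_0(x)=\bar f_0$. ∎

If every $p_i$ is differentiable at zero, then every $c_i$ vanishes. Part (a) then gives the conclusion drawn in [2]: such a penalty can be exact only when the zero vector is a Lagrange multiplier.

Bertsekas remarks that his proposition also holds for a penalty of Evans, Gould and Tolle [5] that equals $+\infty$ for large arguments. The proof above covers every $p_i:\mathbf R\to[0,+\infty]$ that satisfies C and is finite at some $t>0$. The function $F$ may then take the value $+\infty$, but it is finite at feasible points. Points with $F(x)=+\infty$ are omitted from (9), and they satisfy $F(x)+\bar y_if_i(x)\ge0$ trivially. Inequality (10) needs no proof when its right side is infinite, and $\bar y_i$ is seen to be finite by choosing $t>0$ with $p_i(t)<\infty$. Nothing else changes.

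The argument for (b), and for the converse in (a), is the usual one and is essentially that of [2]. The simplification is in the necessity of (6). The proof in [2] also starts from equality of the optimal values. It then passes through the perturbation function, the dual functional, the conjugates of the $p_i$, and Fenchel's theorem with dual attainment [8, Theorem 31.1]. Related conditions appear in Bertsekas, Nedić and Ozdaglar [3] and in Friedlander and Tseng [6], who derive them from a theorem on exact regularization. Burke [4] surveys the wider theory.

There are other standard routes to (6). One may apply the subdifferential sum and chain rules at a common solution, or apply Slater's multiplier theorem to the problem of minimizing $f_0(x)+\sum_i p_i(t_i)$ subject to $f_i(x)\le t_i$. Like the route through Fenchel's theorem, these leave the existence of the multiplier to a general theorem that needs its own proof. Here that theorem and the reduction to it are both replaced by inequality (10). Its case $t=0$ gives the multiplier property, and its case $t>0$ gives the bound.

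The device behind (10) is classical. Fitting one number between two families of ratios is the extension step of the Hahn–Banach theorem, which goes back to Helly [7], and it is also the basic step of Fourier–Motzkin elimination. The closest earlier work in method that I know is that of Basu, Martin and Ryan [1]. They develop Fourier–Motzkin elimination for semi-infinite linear systems and use it to prove Slater's theorem without separation. Voorneveld [9] proves the minimax theorem for matrix games by finite elimination. Those arguments form a new system of inequalities at each stage. In the present proof the remaining penalty terms stand in for the multipliers not yet chosen, so only the single inequality (8) is carried from one stage to the next.
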